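# Doubly-Efficient Proofs for Bounded-Depth Distribution Properties: Reaching the Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

An untrusted analyst reports that an unknown distribution over $[N]$ has some property. How many samples, and how much communication, does it take to check the report? For label-invariant properties about $\sqrt N$ of each suffice. For general properties computed in bounded depth, the known statistically sound proof system has cost about $N^{0.99}$ [Herman and Rothblum, FOCS 2024].

We bring the exponent down to $3/4$. Consider any property whose distance from an explicitly given distribution can be approximated in logspace-uniform NC, any tolerance gap $N^{-o(1)}$, and any constant $\gamma>0$. We construct an unconditionally sound interactive proof in which the verifier draws $O(N^{3/4})$ samples, and the communication and verification time are $O(N^{3/4+\gamma})$. The honest prover runs in polynomial time and draws $N^{5/4+o(1)}$ samples. More generally, for every constant $0<\beta\le 1/4$, it suffices to use $O(N^{1/2+\beta})$ verifier samples and $O(N^{1-\beta+\gamma})$ communication.

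The protocol applies to a wider class of NC-decidable promise problems. For that wider class the exponents in the tradeoff are optimal, assuming pseudorandom generators in NC with nearly exponential security.

## 1 Introduction

What can be established about a distribution over a large domain $[N]$ by someone who cannot afford to learn it? Chiesa and Gur [CG18] proposed letting such a verifier interact with an untrusted prover that has far more data.

For *label-invariant* properties, such as entropy and support size, this works very well. Herman and Rothblum [HR22, HR23] showed that $\widetilde O(\sqrt N)$ samples and bits of communication suffice, and in [HR23] the honest prover is efficient too. Most analyses, however, depend on which element has which probability. For these, the same authors obtained cost $\widetilde O(\sqrt N)$ against computationally bounded provers [HR25], but only slightly sublinear cost against arbitrary provers [HR24]. This leaves a basic question:

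*What does it cost to verify a general distribution property, when the honest prover must be efficient and a cheating prover may be unbounded?*

### 1.1 This Work: The Exponent 3/4

Distance means total variation distance, and "w.h.p." means with probability $1-o(1)$.

**Theorem 1.1** (Main result). *Fix $\gamma>0$. Let $\mathcal P$ be a distribution property, and let $\varepsilon_c<\varepsilon_f$ have gap $\rho=\varepsilon_f-\varepsilon_c=N^{-o(1)}$. Suppose that the distance of an explicitly given distribution from $\mathcal P$ can be approximated to within $\rho/4$ in logspace-uniform NC. There is an interactive proof, in which both parties have sample access to a distribution $D$ over $[N]$, with these guarantees.*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\mathcal P$, the honest prover makes the verifier accept w.h.p.*
- *Soundness: if $D$ is $\varepsilon_f$-far from $\mathcal P$, every prover, however powerful, is rejected w.h.p.*
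- *Efficient prover: the honest prover uses $\mathrm{poly}(N)$ time and $N^{5/4+o(1)}$ samples.*
- *Efficient verification: the verifier draws $O(N^{3/4})$ samples. Its runtime and the communication are $O(N^{3/4+\gamma})$, and there are $\mathrm{polylog}(N)$ rounds.*

**The decision condition.** The protocol needs less than distance approximation. Call a nonnegative vector $Q$ *pointwise $\eta$-close* to $D$ if $|Q(x)-D(x)|\le\eta(D(x)+1/N)$ for all $x$.

**Definition 1.2.** A promise problem on distributions is *$\eta$-decidable* if some logspace-uniform NC predicate $C$, on vectors of nonnegative dyadic rationals, satisfies the following.

- If $D$ is a YES instance, $C$ accepts every $Q$ that is pointwise $\eta$-close to $D$.
- If $D$ is a NO instance, $C$ rejects every $Q$ with $\|Q-D\|_1\le\eta$.

**Theorem 1.3** (Tradeoff). *Fix $0<\beta\le1/4$ and $\gamma>0$, and let $\eta=N^{-o(1)}\le 1$. Every $\eta$-decidable problem has an interactive proof with completeness error and statistical soundness error $o(1)$, and with $\mathrm{polylog}(N)$ rounds. The verifier draws $O(N^{1/2+\beta})$ samples. Its runtime and the communication are $O(N^{1-\beta+\gamma})$. The honest prover uses $\mathrm{poly}(N)$ time and $N^{1+\beta+o(1)}$ samples.*

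**On the protocol's complexity.** The product of samples and communication is essentially $N^{3/2}$. To calibrate this bound, Appendix A adapts an argument of Kalai and Rothblum [KR15] to sample access.

**Proposition 1.4.** *Fix $0<\beta\le1/4$ and $0<\delta<1$. Suppose that a generator in logspace-uniform NC stretches $\kappa$ bits to $\kappa^2$ bits and, for all large $\kappa$, fools circuits of size $2^{\kappa^{1-\delta}}$ with advantage at most $0.1$. Then for some $0.01$-decidable problem, every interactive proof with error at most $1/3$ whose verifier uses polynomial time and $O(N^{1/2+\beta})$ samples has communication $\widetilde\Omega(N^{(1-\beta)(1-\delta)})$.*

If such generators exist for every $\delta$, then the exponent $1-\beta$ in Theorem 1.3 is optimal. In particular, $3/4$ is then the optimal exponent for the sum of samples and communication. The hard problem satisfies Definition 1.2, but we do not claim a matching lower bound for the narrower class in Theorem 1.1.

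**Comparison to known results.** The closest work is [HR24], which gave the first sublinear proofs for general properties. For circuits of depth $d$, the samples, communication and verification time there are $\widetilde O(N^{1-\Omega(1)}+d)$, and the exponent advertised by the authors is $0.99$. That work also treats bounded-space properties, and it states a quasi-linear sample bound for the prover. Our results are for NC, and our prover uses more samples.

In the protocol of [CG18], the prover sends the whole distribution and the verifier runs an identity test. This takes $O(\sqrt N)$ samples and $\widetilde O(N)$ communication, and corresponds to the endpoint $\beta=0$ of our tradeoff. The $\widetilde O(\sqrt N)$ protocol of [HR25] covers polynomial-time properties, but it assumes collision-resistant hashing and a bounded cheating prover.

### 1.2 Further Related Work

Recent work on verifying distributions studies farness [GHR25, CPS+26], conditional sampling [BBCS26] and privacy [DDTZ26].

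Our construction draws on two other areas. The first is interactive proofs of proximity. Folding linear claims after running the protocol of [GKR15] is due to Rothblum, Vadhan and Wigderson [RVW13]. Randomly permuting before each fold is due to Rothblum and Rothblum [RR20]. Our analysis also uses checksums to isolate a string, as in [RRR16], and a collinearity argument of the kind in [BKS18].

The second is polar coding [Arı09], used for lossy compression in [KU10] and for channel simulation in [SBPW24]. Large kernels are known to polarize at a nearly optimal rate [FHMV17, GRY19, WD19]. We follow the random-kernel method of those works to prove a version for non-identical coordinates and a short public seed.

## 2 Technical Overview

### 2.1 The Protocol Behind Theorem 1.1

This section is informal. Put $q=N^\beta$, and scale the probabilities to $\lambda_x=MD(x)$, where $M$ is slightly larger than $N$. The prover holds a vector $K\approx\lambda$ and wants to show that $C$ accepts $K/M$.

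If $K$ were a fixed string, a proof of proximity with communication $N/q$ would reduce the task to detecting lies on a $1/q$ fraction of the entries. But $D$ does not determine $K$. Even if we prescribe a rounding rule, a $1/q$ fraction of the entries may lie within $1/q$ of a rounding boundary, and lies about them are almost invisible. So we will not force a particular $K$. We will force $K$ to have a *short description given $D$*.

**A score that can be estimated.** We score a reported value $u$ by the Gamma density $u^{\lambda_x}e^{-u}/\Gamma(1+\lambda_x)$, which is concentrated near $\lambda_x$. Its logarithm depends on $D$ through two terms. The term $\lambda_x\ln u$ is linear in $D$, so ordinary sampling estimates its sum over a set. The term $\ln\Gamma(1+\lambda_x)$ does not involve the report. Its sum over the whole domain is label-invariant, and can be bounded with precision about $1/q$ per element using $q\sqrt N$ samples.

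**From scores to short descriptions.** Exponentially many vectors have a typical score. We thin them out by imposing public random parity constraints on blocks of $n$ coordinates, and charging for each violation. The resulting *cost* of a block satisfies Kraft's inequality, so it behaves like a description length. A polar code lets the honest prover efficiently achieve cost about $\sqrt n$ per block. For $n\ge q^2$, the total is about $N/q$ or less.

**Proofs for strings of low cost.** Next we give a protocol that checks an NC claim about $K$ while opening about a $1/q$ fraction of the blocks. If no cheap string satisfies the claim, then the opened blocks must be expensive. This holds although the verifier does not know the costs and the prover is not committed to any string. The verifier finishes by estimating the cost of the opened blocks.

The last protocol needs about $q^2$ blocks, and each block needs length at least about $q^2$. Both are possible when $q\le N^{1/4}$. At $q=N^{1/4}$, the samples $q\sqrt N$ and the communication $N/q$ balance.

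### 2.2 Comparison with the [HR23] Protocol

In [HR23] the prover tags samples with their alleged probabilities. The verifier counts collisions with a fresh sample, and convexity limits the lies that can survive. Section 4 uses this mechanism to verify a single number to high precision. It does so on the *whole* domain, which matters because the opened blocks contain too few collisions. Only a one-sided bound is needed, so the uniform decoy samples of [HR23] can be omitted.

### 2.3 Organization of the Paper

After the preliminaries, Sections 4, 5 and 6 construct the three components. Section 7 combines them, first for distributions with small collision probability and then in general.

## 3 Preliminaries

Until Section 7.2, $N$ is a large power of two. We write $\log$ for $\log_2$ and set
$$L=\log N,\qquad q=N^\beta,\qquad s=q\sqrt N .$$
Since $\beta\le1/4$, we have $q^3\le s\le N/q$. Let $M=N^{1+o(1)}$ be a power of two with $M\ge N$, and put $\lambda_x=MD(x)$.

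NC always means logspace-uniform NC, and $\widetilde O$ hides factors $\mathrm{polylog}(N)$. Parameters are assumed computable in $\mathrm{polylog}(N)$ time. We omit the rounding of sample sizes. The verifier evaluates real functions to $O(L)$ bits of precision, with a constant large enough to make the errors negligible. We likewise ignore exponentially small errors in sampling from explicit distributions.

### 3.1 Delegating Computation

**Theorem 3.1** ([GKR15]). *Let $\Psi(w,K)$ be an NC predicate on bit strings of length $\mathrm{poly}(N)$. There is a protocol in which the verifier holds the explicit input $w$ and the length of $K$. It either rejects or outputs $\mathrm{polylog}(N)$ linear equations over $\mathrm{GF}(2)$ in the bits of $K$.*

- *If $\Psi(w,K)=1$, an honest prover holding $K$ makes the verifier output equations that $K$ satisfies.*
- *For each fixed $K$ with $\Psi(w,K)=0$ and each prover, the verifier outputs equations that $K$ satisfies with probability at most $1/L^2$.*

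*The communication is $\mathrm{polylog}(N)$, the verifier's time is $\widetilde O(|w|+1)$, and the prover's time is $\mathrm{poly}(N)$. The equations have a $\mathrm{polylog}(N)$-bit description, from which a fixed algorithm computes any coefficient in $\mathrm{polylog}(N)$ time.*

This is the form used in [RVW13]. The equations are claimed values of the input's low-degree extension over a field of characteristic two, with the contribution of $w$ subtracted.

### 3.2 The Gamma Score

For $\lambda\ge0$ and $u>0$, define
$$\varphi(\lambda)=\ln\Gamma(1+\lambda),\qquad \psi(\lambda)=\varphi(\lambda)/\lambda,\qquad f_\lambda(u)=u^\lambda e^{-u-\varphi(\lambda)},$$
with $\psi(0)$ given by continuity. Let $\mathcal G=\{1/N,2/N,\dots,4M\}$. We identify $\mathcal G$ with $\{0,1\}^b$, where $b=\log(4MN)=\Theta(L)$. For $u\in\mathcal G$, put $g_\lambda(u)=f_\lambda(u)/N$.

**Claim 3.2.**

1. $f_\lambda(u)\le\exp(-(\sqrt u-\sqrt\lambda)^2)$.
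2. $\sum_{u\in\mathcal G}g_\lambda(u)\le1+2/N$. *If $\lambda\le2M$, the sum is at least $1-3/N$.*
3. $\varphi''(\lambda)\le2/(1+\lambda)$, $\;0<\psi'(\lambda)\le\min(1,\lambda^{-1})$, *and* $\;0<-\psi''(\lambda)\le\min(1,\lambda^{-2})$. *In particular, $\psi$ is concave and $|\psi|=O(L)$ on $[0,2M]$.*

*Proof.* Item 1 is immediate for $\lambda=0$. Otherwise, use $\Gamma(1+\lambda)\ge\int_\lambda^\infty\lambda^\lambda e^{-u}du=\lambda^\lambda e^{-\lambda}$ and $\lambda\ln(u/\lambda)\le2\sqrt{u\lambda}-2\lambda$.

The density $f_\lambda$ is unimodal and at most $1$. Its Riemann sum therefore differs from its integral over $[0,4M]$ by at most $2/N$. For $\lambda\le2M$, item 1 bounds the remaining integral by $\int_{4M}^\infty e^{-u/12}du\le1/N$. This gives item 2.

The product formula for $\Gamma$ gives $\varphi''(\lambda)=\sum_{i\ge1}(i+\lambda)^{-2}$ and
$$\psi(\lambda)=\psi(0)+\sum_{i\ge1}\Big(\frac1i-\int_0^1\frac{dt}{i+t\lambda}\Big).$$
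Hence $\psi'=\sum_i\int_0^1t(i+t\lambda)^{-2}dt$ and $-\psi''=\sum_i\int_0^12t^2(i+t\lambda)^{-3}dt$. Item 3 follows by comparing these sums with their values at $\lambda=0$ and with integrals over $i$. ∎

**Claim 3.3.** *With $O(qML)$ samples, the prover can compute $O(L)$-bit numbers $\hat\lambda_x$ such that w.h.p., for all $x$,*
$$\lambda_x\le\hat\lambda_x\le\lambda_x+\sqrt{(1+\lambda_x)/q}.\tag{1}$$

*Proof.* By Bernstein's inequality and a union bound, all the scaled empirical frequencies $\tilde\lambda_x$ are within $0.1\sqrt{(1+\lambda_x)/q}$ of $\lambda_x$. Take $\hat\lambda_x=\tilde\lambda_x+\frac12\sqrt{(1+\tilde\lambda_x)/q}$, suitably rounded. ∎

All completeness arguments are conditioned on (1). Note that (1) implies $\hat\lambda_x\le2M$.

## 4 Normalizer Verification Protocol

The first component gives a verified upper bound on
$$\Phi=\sum_x\varphi(\lambda_x)=M\cdot\mathbb E_{z\sim D}[\psi(\lambda_z)].$$
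Each tag selects a tangent to the concave function $\psi$, so a wrong tag can only raise the expected estimate.

> **Protocol 1: Normalizer Verification**
>
> 1. V: draw $z_1,\dots,z_s\sim D$ and send them.
> 2. P: send the tags $\pi_i=\hat\lambda_{z_i}$.
> 3. V: let $w(y)=\frac Ms\sum_{i:z_i=y}\psi'(\pi_i)$. Reject if a tag is outside $[0,2M]$ or if $\max_yw(y)>L^2M/s$.
> 4. V: draw fresh samples $y_1,\dots,y_s$, and output $\hat\Phi=\frac Ms\sum_i\big(\psi(\pi_i)-\pi_i\psi'(\pi_i)+w(y_i)\big)$.

**Lemma 4.1.** *Let $\varepsilon=L^5\sqrt M/s=N^{o(1)}/q$.*

- ***Completeness.*** *With the honest prover, w.h.p. the verifier outputs $\hat\Phi$ with $|\hat\Phi-\Phi|\le\varepsilon M$.*
- ***Soundness.*** *With any prover, w.h.p. the verifier rejects or $\hat\Phi\ge\Phi-\varepsilon M$.*

*Proof.* The average $A=\frac1s\sum_i\psi(\lambda_{z_i})$ has mean $\Phi/M$ and variance $O(L^2/s)$. Since $s\le M$, w.h.p. $|A-\Phi/M|\le\varepsilon/L$. By concavity,
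$$A':=\frac1s\sum_i\big(\psi(\pi_i)+\psi'(\pi_i)(\lambda_{z_i}-\pi_i)\big)\ge A.$$
Let $\tilde w=\frac1s\sum_iw(y_i)$, and let $\bar w=\mathbb E_{y\sim D}[w(y)]=\frac1s\sum_i\psi'(\pi_i)\lambda_{z_i}$. Then
$$\hat\Phi/M=A'+\tilde w-\bar w.$$
If Step 3 passes, then $\mathrm{Var}(\tilde w)\le L^2M\bar w/s^2$. So w.h.p. $|\tilde w-\bar w|\le L^2\sqrt{M\bar w}/s$.

*Soundness.* If $\bar w\le L^4$, the last error is at most $\varepsilon/L$, and we are done. Otherwise $\tilde w\ge\bar w/2$, so $\hat\Phi/M\ge L^4/2-O(L)>\Phi/M$.

*Completeness.* Each $y$ occurs among the $z_i$ at most $\lambda_y$ times in expectation. So w.h.p. every $y$ occurs at most $O(L)\max(1,\lambda_y)$ times. Since $\psi'(\hat\lambda_y)\le\min(1,1/\lambda_y)$, Step 3 passes and $\bar w\le1$. Finally, Taylor's theorem and (1) give
$$A'-A\le\max_{\lambda\ge0}\frac{1+\lambda}{2q}\min(1,\lambda^{-2})\le\frac1q\le\frac\varepsilon L.\qquad∎$$

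## 5 Sampling Under Parity Constraints

The second component samples from a product distribution while nearly satisfying about as many random parity constraints as the distribution has bits of entropy.

For a partition of $[N]$ into ordered blocks $I_1,\dots,I_m$ of size $n$, let $K[j]$ be the restriction of $K\in\mathcal G^N$ to $I_j$. A block $y\in\mathcal G^n$ consists of $b$ bit planes, each in $\mathrm{GF}(2)^n$. For a linear map $G$ on $\mathrm{GF}(2)^n$, let $Gy\in\{0,1\}^{nb}$ be the concatenation of the images of these planes. For $F\subseteq[nb]$ and $r\in\{0,1\}^F$, put
$$\mathrm{dis}(y)=|\{i\in F:(Gy)_i\ne r_i\}|.$$

**Lemma 5.1.** *For every $\alpha\in(0,1)$ there is a power of two $\ell$ such that the following holds whenever $n$ is a power of $\ell$ and $m=N/n\ge\ell$.*

*A random seed of $O(L^2)$ bits specifies a partition as above and an invertible $G$. Elements can be converted to block positions, and back, in $\mathrm{polylog}(N)$ time. The map $G$ can be applied in $\widetilde O(n)$ time.*

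*Fix a product distribution $\mu=\prod_x\mu_x$ on $\mathcal G^N$, given by rational tables. A randomized polynomial-time algorithm, given $\mu$ and the seed, outputs $F\subseteq[nb]$. It then receives a uniform $r\in\{0,1\}^F$ and outputs $K\in\mathcal G^N$. Each $K_x$ has law $\mu_x$, and*
$$\mathrm{Ent}(\mu)-m\,\mathbb E|F|\le4mb\,n^{1/2+\alpha},\qquad\mathbb E\sum_j\mathrm{dis}(K[j])\le4mb\,n^{1/2+\alpha}.$$
*Here $\mathrm{Ent}$ is Shannon entropy in bits, and the expectations include the seed.*

### 5.1 One Polarization Step

Let $X$ be a bit with side information $Y$, and put $\pi=\Pr[X=1\mid Y]$. Define
$$p=\mathbb E\min(\pi,1-\pi),\qquad\nu=\mathbb E(1-2\pi)^2,\qquad h=\mathrm{Ent}(X\mid Y),\qquad\theta=\min(p,\nu).$$
Thus $\theta$ is small when the bit is nearly determined or nearly uniform. The standard bound on binary entropy gives $h\le2\sqrt p$.

Take $\ell$ independent copies $(\mathbf X,\mathbf Y)$ of the pair. Let $A$ be a uniform invertible $\ell\times\ell$ binary matrix, and put $U=A\mathbf X$. Let $p_i,\nu_i$ be the parameters of $U_i$ with side information $(A,\mathbf Y,U_{<i})$.

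**Claim 5.2.** *For each $a\in(0,1/2]$ and all sufficiently large $\ell$, every pair $(X,Y)$ satisfies*
$$\frac1\ell\sum_i\min(p_i,\nu_i)^a\le\tfrac12\,\ell^{-1/2+4a}\,\theta^a.$$

*Proof.* For $v\ne0$, the first $i$ bits of $Av$ vanish with probability at most $2^{-i}$.

**Case 1: $\theta=p\le\ell^{-3}$.** Guess each bit of $\mathbf X$ optimally from $\mathbf Y$. The error vector $e$ has independent Bernoulli$(p)$ entries, and $U_{<i}$ reveals the first $i-1$ bits of $Ae$. Decode $e$ as a lightest vector consistent with these bits. This is correct if $e=0$. For $w\ge1$, the weight of $e$ is $w$ with probability at most $(\ell p)^w$, and at most $(2\ell)^w$ vectors have weight at most $w$. Hence
$$p_i\le2^{1-i}\sum_{w\ge1}(2\ell^2p)^w\le8\ell^2p\,2^{-i}.$$
The average in the claim is $O_a(\ell^{-1+2a})\theta^a$.

**Case 2: $\theta=\nu\le\ell^{-3}$.** Given $\mathbf Y$, the bits of $\mathbf X$ are independent. Let $d_u=1-2\Pr[X_u=1\mid Y_u]$. By Parseval's identity, the $\chi^2$-divergence of $U_{\le i}$ from uniform, given $(A,\mathbf Y)$, equals $\sum_v\prod_{u:v_u=1}d_u^2$. The sum is over the nonzero $v$ in the span of the first $i$ rows of $A$. Its expectation is at most
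$$2^{i-\ell}\big((1+\nu)^\ell-1\big)\le2\ell\nu\,2^{i-\ell}.$$
KL-divergence in nats is at most $\chi^2$-divergence. The chain rule and Pinsker's inequality thus give $\nu_i\le4\ell\nu\,2^{i-\ell}$. The average is $O_a(\ell^{-1+a})\theta^a$.

**Case 3: $\theta>\ell^{-3}$.** The variable $J=-\log\Pr[\mathbf X\mid\mathbf Y]$ is a sum of $\ell$ independent nonnegative terms $J_u$, with $\mathbb EJ_u=h$ and $\mathbb E2^{J_u}\le2$. So $\mathbb Ee^{t(J_u-h)}\le1+O(t^2)$ for $|t|\le1/2$, with an absolute constant. Taking $t=\pm\ell^{-1/2}$ gives
$$\Pr[|J-\ell h|>\Delta]=O(e^{-\Delta/\sqrt\ell}).$$
Put $\Delta=|i-\ell h|/2$.

Suppose $i\ge\ell h$. At most $2^{i-\Delta}$ values of $\mathbf X$ have conditional probability at least $2^{-\ell h-\Delta}$. Decoding within this list gives $p_i\le O(e^{-\Delta/\sqrt\ell})+2^{1-\Delta}$.

Suppose $i<\ell h$. Outside an event of probability $O(e^{-\Delta/\sqrt\ell})$, the conditional probability of $\mathbf X$ is at most $2^{-i-\Delta}$. By the leftover hash lemma, the expected distance of $U_{\le i}$ from uniform, given $(A,\mathbf Y)$, is at most $O(e^{-\Delta/\sqrt\ell})+2^{-\Delta/2}$. The parameter $\nu_i$ is at most four times this distance.

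In both situations $\min(p_i,\nu_i)=O(e^{-|i-\ell h|/(2\sqrt\ell)})$. The average is therefore $O_a(\ell^{-1/2})\le O_a(\ell^{-1/2+3a})\theta^a$.

In all three cases, a large $\ell$ absorbs the constant. ∎

### 5.2 Proof of Lemma 5.1

Take $a=\alpha/4$, and let $\ell$ be a power of two satisfying Claim 5.2.

**The seed.** There are $\log_\ell n$ levels, and the items of the first level are the elements of $[N]$. At a level with $N'$ items, arrange the items in an array with $\ell^2$ rows. Rotate each row by an independent uniform offset, permute the rows uniformly, and cut each column into groups of $\ell$ consecutive items. Any given group equals any given ordered tuple with probability at most
$$\frac{(\ell^2/N')^\ell}{\ell^2(\ell^2-1)\cdots(\ell^2-\ell+1)}\le\frac2{(N')^\ell}.\tag{2}$$
The groups are the items of the next level, and the final items are the blocks. Each level also has its own uniform invertible matrix $A$. The map $G$ is the Kronecker product of these matrices. The bounds on seed length and evaluation time follow.

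**Polarization.** Let $K\sim\mu$ and fix a bit plane. Start with the list of $N$ independent pairs $(X_x,Y_x)$, where $X_x$ is the bit of $K_x$ in this plane and $Y_x$ consists of the earlier bits of $K_x$.

A level turns each list into $\ell$ shorter lists. In every group, apply $A$ to the bits to obtain $U$. The $i$th new list contains, for each group, the bit $U_i$. Its side information is $U_{<i}$ together with the side information of the group's members. The entries within each new list are again independent.

Define $p,\nu,h$ of a list by averaging over its entries, and put $\theta=\min(p,\nu)$. These are the parameters of a uniformly chosen entry whose index is added to its side information. Apply Claim 5.2 to that pair. By (2), the expected parameters of the $i$th new list are at most $2p_i$ and $2\nu_i$. By Jensen's inequality, each level multiplies the expected average of $\theta^a$ over the lists by at most $\ell^{-1/2+\alpha}$.

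Over all the planes we end with $nb$ lists, each having one entry per block. Order them by plane, and then lexicographically with the first level most significant. From now on, $p_i,\nu_i,h_i,\theta_i$ denote their parameters. Since $\sqrt\theta\le\theta^a$,
$$\mathbb E\sum_{i\le nb}\sqrt{\theta_i}\le b\,n^{1/2+\alpha}.\tag{3}$$
The bit of block $j$ in list $i$ is $(GK[j])_i$. All the matrices are invertible, so induction on the levels shows that its side information is equivalent to $(GK[j])_{<i}$. The chain rule gives $\mathrm{Ent}(\mu)=m\sum_ih_i$.

The conditional probability of this bit is computable in polynomial time. For a group, it is obtained from the $\ell$ conditional probabilities at the preceding level by summing over $2^\ell$ assignments.

**Choosing $F$.** Fix the seed. Pick a uniform block and draw trial contents for it from $\mu$. Put $i$ in $F$ if, in this trial, the conditional probability of bit $i$ given the earlier bits lies in $[1/4,3/4]$. Markov's inequality gives $\Pr[i\in F]\le4p_i$ and $\Pr[i\notin F]\le4\nu_i$. Therefore
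$$h_i-\Pr[i\in F]\le\min(2\sqrt{p_i},4\nu_i)\le4\sqrt{\theta_i}.$$
Together with (3), this proves the first bound.

**Choosing $K$.** Discard the trial. In each block, sample the bits of $GK[j]$ in order from their conditional distributions. For $i\in F$, couple the bit to $r_i$ as follows. If the value $r_i$ has conditional probability $\pi$, output it with probability $\min(1,2\pi)$, and otherwise output its complement.

The bit $r_i$ is uniform and independent of the earlier bits. So each block has exactly its law under $\mu$, whatever $F$ is. Given the earlier bits, the disagreement probability is $|\pi-1/2|$. Averaged over the blocks and over $F$, position $i$ thus contributes at most
$$\Pr[i\in F]\cdot\tfrac12\sqrt{\nu_i}\le\min(4p_i,\sqrt{\nu_i})\le4\sqrt{\theta_i}$$
disagreements per block. Together with (3), this proves the second bound. ∎

## 6 Cost-Preserving Folding Protocol

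Let $\mathbb F=\mathrm{GF}(2^B)$, where $B$ is twice a power of three and $10L\le B\le3N$. The polynomial $X^B+X^{B/2}+1$ is irreducible, so multiplication in $\mathbb F$ takes quasi-linear time and is in NC. Let $m,k$ be powers of two with $k^2L^4\le m\le N$. Put
$$T=B/2,\qquad\Lambda=\frac{mT}{kL^3}.$$

**Definition 6.1.** A *cost function* is a map $c:\mathbb F\to[0,\infty]$ with $\sum_y2^{-c(y)}\le1$. Given a cost function $c_j$ for each coordinate, the *truncated cost* of a string $K$ over $\mathbb F$ is
$$\bar c(K)=\sum_j\min\big(T,c_j(K[j])\big).$$
A claim about $K$ is *$\Lambda_0$-false* if every string satisfying it has truncated cost greater than $\Lambda_0$.

**Lemma 6.2.** *Let $\Psi$ be an NC claim about $K\in\mathbb F^m$, with explicit input $w$. In Protocol 2 the verifier rejects, or outputs a set $S\subseteq[m]$ of size $m/k$ and values $(y_j)_{j\in S}$. The set $S$ is a function of the verifier's coins alone, and contains each index with probability $1/k$.*

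- ***Completeness.*** *If the honest prover holds a string $K$ satisfying $\Psi$, the verifier outputs $y_j=K[j]$ for all $j\in S$.*
- ***Soundness.*** *Fix any cost functions for which $\Psi$ is $\Lambda$-false. With any prover, w.h.p. the verifier rejects or $\sum_{j\in S}c_j(y_j)\ge\Lambda/(4k)$.*

*The communication is $\widetilde O(mB/k)$, and the verifier's time is $\widetilde O(|w|+mB/k)$. There are $\mathrm{polylog}(N)$ rounds, and the prover's time is polynomial.*

### 6.1 The Protocol

Let $t=\lceil18\Lambda/T\rceil+14$. A *random hash* is the $\mathbb F$-linear map $v\mapsto(\sum_jv[j]a_i^j)_{i\le t}$, where $a_1,\dots,a_t\in\mathbb F$ are uniform. It vanishes on a fixed nonzero vector of length at most $m$ with probability at most $(m/2^B)^t\le2^{-Tt}$.

Fix a nonzero $\mathrm{GF}(2)$-linear functional $\tau$ on $\mathbb F$. Every $\mathrm{GF}(2)$-linear functional on $\mathbb F$ is $y\mapsto\tau(ey)$ for a unique $e$. This $e$ can be found in NC by solving a nonsingular linear system.

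> **Protocol 2: Folding**
>
> Repeat Steps 1–4 a total of $\log k$ times. Here $K\in\mathbb F^{2d}$ and $\Psi$ are the current string and claim.
>
> 1. V: send a random hash $H_1$. P: send $v=H_1(K)$.
> 2. V: send a uniform $\sigma\in\mathbb Z_d$ and a fresh random hash $H_2$. Let $K^0$ be the first half of $K$, and let $K^1$ be the second half rotated by $\sigma$. P: send $H_2(K^0)$ and $H_2(K^1)$.
> 3. Run Theorem 3.1 on the statement "$\Psi(K)$ holds and $H_1(K)=v$". Each resulting equation prescribes a bit $\tau(\langle e,K^0\rangle+\langle e',K^1\rangle)$. Let $H$ be $H_2$ extended by all the functionals $\langle e,\cdot\rangle$ and $\langle e',\cdot\rangle$. P: extend the values sent in Step 2 to $v^0=H(K^0)$ and $v^1=H(K^1)$. V: reject unless these values satisfy the equations.
> 4. V: send a uniform $\omega\in\mathbb F$. The new string is $K'=K^0+\omega K^1$, and the new claim is $H(K')=v^0+\omega v^1$.
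>
> Then finish as follows.
>
> 5. P: send the final string, of length $m/k$. V: check the final claim on it using Theorem 3.1, evaluating the equations directly.
> 6. V: send a uniform set of $m/k^2$ of its coordinates. Each is a known linear combination of $k$ original coordinates. Let $S$ be the set of all these original coordinates. P: send their values $y_j$. V: check the linear combinations, and output $(y_j)_{j\in S}$.

The verifier never writes out $e$ or $e'$. Each new claim is an instance of one fixed NC predicate. Its explicit input consists of $H_2$, $\sigma$, the short description of the equations, and $v^0+\omega v^1$. This is $\widetilde O(tB)=\widetilde O(mB/k)$ bits. Completeness, the properties of $S$ and the complexity bounds follow.

### 6.2 Soundness of Protocol 2

In one iteration, let $c_j^0,c_j^1$ be the cost functions attached to $K^0[j],K^1[j]$. Give the new string the costs
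$$c'_j(y)=\min\{c_j^0(u^0)+c_j^1(u^1):u^0+\omega u^1=y\}.$$
These are cost functions, because $\sum_y2^{-c'_j(y)}\le\sum_{u^0,u^1}2^{-c_j^0(u^0)-c_j^1(u^1)}\le1$.

**Claim 6.3.** *Suppose the current claim is $\Lambda_0$-false, where $0<\Lambda_0\le\Lambda$. Put $\Lambda_1=(1-\frac1{2L})\Lambda_0$. Except with probability $O(1/L^2)$, the verifier rejects or the new claim is $\Lambda_1$-false.*

*Proof.* For every $j$,
$$\sum_y2^{-3\min(T,c_j(y))}\le1+2^{B-3T}=1+2^{-T}.$$
Multiplying over $j$ gives $\sum_K2^{-3\bar c(K)}\le2$. So the list $\mathcal L=\{K:\bar c(K)\le2\Lambda\}$ has at most $2^{6\Lambda+1}$ members.

Once $\sigma$ is chosen, define
$$\hat c(K)=\sum_{j}\min\big(T,\;c_j^0(K^0[j])+c_j^1(K^1[j])\big),$$
and call $K$ *cheap* if $\hat c(K)\le\Lambda_1$. Since $\bar c\le2\hat c$, all cheap strings lie in $\mathcal L$. The new truncated cost of $K'$ is the minimum of $\hat c(K)$ over the strings $K$ that fold to $K'$. We must therefore show that no cheap string folds to a solution of the new claim.

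**The rotation.** Except with probability $|\mathcal L|^22^{-Tt}\le 1/N$, the hash $H_1$ is injective on $\mathcal L$. Then at most one $K^*\in\mathcal L$ satisfies the statement in Step 3, and it is determined before $\sigma$ is chosen.

If $K^*$ exists, then $\bar c(K^*)>\Lambda_0$. Before choosing $\sigma$, fix numbers $0\le u_j\le\min(1,c_j(K^*[j])/T)$ with sum $U=\Lambda_0/T$. Split and rotate $u$ as in Step 2. Since $\min(1,x+x')\ge x+x'-xx'$ on $[0,1]^2$,
$$\hat c(K^*)/T\ge U-\sum_ju_j^0u_j^1.$$
The last sum has expectation at most $U^2/(4d)$. We have $d\ge m/k$ and $U\le m/(kL^3)$. By Markov's inequality, the sum is less than $U/(2L)$ except with probability $1/L^2$. In that case $K^*$ is not cheap. Hence no cheap string satisfies the statement in Step 3.

**The linear claims.** Let $\mathcal D\subseteq\mathbb F^d$ consist of all linear combinations of the six halves of any three members of $\mathcal L$. Then $|\mathcal D|\le2^{18\Lambda+3+12T}$. Except with probability $2^{3-2T}$,
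$$H_2\text{ vanishes on no nonzero member of }\mathcal D.\tag{4}$$
In particular, at most one cheap string matches the prover's message in Step 2. That string is fixed before Step 3 and violates the statement being proved. By Theorem 3.1, except with probability $1/L^2$, the verifier rejects or
$$\text{no cheap }K\text{ has }H(K^0)=v^0\text{ and }H(K^1)=v^1.\tag{5}$$

**The fold.** Assume (4) and (5). Call $\omega$ *bad* if some cheap $K_\omega$ satisfies $H(K^0_\omega+\omega K^1_\omega)=v^0+\omega v^1$. Suppose there are two bad values $\omega_1\ne\omega_2$. Define $A=(A^0,A^1)$ by
$$A^0+\omega_iA^1=K^0_{\omega_i}+\omega_iK^1_{\omega_i}\qquad(i=1,2).$$
Linearity gives $H(A^0)=v^0$ and $H(A^1)=v^1$. By (5), $A$ is not cheap.

For any bad $\omega$, the vector $K^0_\omega+\omega K^1_\omega-A^0-\omega A^1$ lies in $\mathcal D$, and $H_2$ vanishes on it. By (4), it is zero. Moreover $\hat c(K_\omega)<\hat c(A)$, so at some $j$ the summand of $\hat c(K_\omega)$ is strictly smaller than that of $\hat c(A)$. The pair $(u^0,u^1)=(K_\omega^0[j],K_\omega^1[j])$ then has cost less than $T$, differs from $(A^0[j],A^1[j])$, and satisfies
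$$u^0+\omega u^1=A^0[j]+\omega A^1[j].$$
Given $j$ and such a pair, this equation has at most one solution $\omega$. For each $j$, at most $2^T$ pairs have cost less than $T$. So there are at most $m2^T$ bad values, and a uniform $\omega$ is bad with probability at most $m2^{-T}\le1/N$. ∎

There are at most $L$ iterations. So w.h.p. the verifier rejects, or the string sent in Step 5 has truncated cost greater than $\Lambda/2$.

In the latter case, let $Z$ be the truncated cost of the coordinates selected in Step 6. Then $\mathbb EZ>\Lambda/(2k)\ge LT/2$ and $\mathrm{Var}(Z)\le T\,\mathbb EZ$. By Chebyshev's inequality, $Z\ge\Lambda/(4k)$ except with probability $8/L$. If the checks in Step 6 pass, the definition of the folded costs gives $\sum_{j\in S}c_j(y_j)\ge Z$. This proves Lemma 6.2. ∎

## 7 Full Protocol

### 7.1 Handling Flat Distributions

**Proposition 7.1.** *Let $N$ be a power of two, and suppose $\|D\|_2^2\le L/q^3$. Let $C$ be an NC predicate, which may have an additional explicit input of length $\widetilde O(N/q)$. Protocol 3 has the complexities stated in Theorem 1.3, and satisfies the following.*

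- ***Completeness.*** *If $C$ accepts every $Q$ that is pointwise $\eta$-close to $D$, the honest prover is accepted w.h.p.*
- ***Soundness.*** *If $C$ rejects every $Q$ with $\|Q-D\|_1\le\eta$, every prover is rejected w.h.p.*

**Parameters.** Put $\alpha=\min(\beta,\gamma)/5$, and take $\ell$ from Lemma 5.1. Choose:

- $M$, the least power of two that is at least $NL^2/\eta^2$;
- $n$, the largest power of $\ell$ that is at most $N/q^2$, so that $m=N/n\in[q^2,\ell q^2]$;
- $k$, the largest power of two that is at most $qN^{-2\alpha}$;
- $B$, twice a power of three, with $nb\le B\le3nb$.

These meet the requirements of Sections 5 and 6, and
$$\Lambda=\Theta\Big(\frac N{kL^2}\Big)=\Theta\Big(\frac{N^{1+2\alpha}}{qL^2}\Big).\tag{6}$$

We encode a block $y\in\mathcal G^{I_j}$ as an element of $\mathbb F$ by padding with zeros. Once the blocks, $G$, $F$ and $r$ are fixed, define
$$c_j(y)=\sum_{x\in I_j}\log\frac1{g_{\lambda_x}(y_x)}-|F|+L\cdot\mathrm{dis}(y)+2L.\tag{7}$$
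Field elements that encode no block have infinite cost. Note that
$$\ln(1/g_{\lambda}(u))=\varphi(\lambda)-\lambda\ln u+u+\ln N.$$
So the only parts of (7) unknown to the verifier are the sums of $\varphi(\lambda_x)$ and of $\lambda_x\ln y_x$.

The honest prover approximates the table $g_{\hat\lambda_x}$ from below by nonnegative rationals, with total error at most $1/N$, and normalizes it to a distribution $\mu_x$. By Claim 3.2,
$$\mu_x(u)\le(1+O(1/N))\,g_{\hat\lambda_x}(u)\quad\text{for all }u.\tag{8}$$

> **Protocol 3: Verification for Flat Distributions**
>
> 1. Run Protocol 1 to obtain $\hat\Phi$.
> 2. V: send a uniform affine permutation of $[N]\cong\mathrm{GF}(N)$ and a seed for Lemma 5.1. Apply the seed's partition to the permuted domain, obtaining blocks $I_1,\dots,I_m$.
> 3. P: run the algorithm of Lemma 5.1 on $\mu=\prod_x\mu_x$, and send $F$. V: send a uniform $r\in\{0,1\}^F$. P: compute $K$.
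> 4. Run Protocol 2 on the claim $\Psi$: "every symbol encodes a block, $\sum_xK_x\le(1+\eta/4)M$, and $C$ accepts $K/M$". V: reject if an output symbol encodes no block. Let $X=\bigcup_{j\in S}I_j$, and let $(y_x)_{x\in X}$ be the opened values.
> 5. V: draw fresh samples $z_1,\dots,z_s$. Estimate the total cost of the opened blocks, replacing $\sum_{x\in X}\varphi(\lambda_x)$ by $\hat\Phi/k$, and $\sum_{x\in X}\lambda_x\ln y_x$ by $\frac Ms\sum_{i:z_i\in X}\ln y_{z_i}$. Accept if and only if the estimate is at most $\Lambda/(8k)$.

The verifier draws $3s$ samples. Its time and the communication are $\widetilde O(s+n+N/k)=O(N^{1-\beta+\gamma})$. The prover draws $O(qML)=N^{1+\beta+o(1)}$ samples and runs in polynomial time.

**Claim 7.2.** *For any $F$ chosen before $r$, and every $j$, we have $\mathbb E_r\sum_y2^{-c_j(y)}\le6/N^2$. Hence, with any prover, w.h.p. all the $c_j$ are cost functions.*

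*Proof.* For a fixed block $y$, we have $\mathbb E_r[2^{|F|}N^{-\mathrm{dis}(y)}]=(1+1/N)^{|F|}\le e$, because $|F|\le nb\le N$. Also, $\sum_y\prod_{x\in I_j}g_{\lambda_x}(y_x)\le(1+2/N)^n\le2$. This gives the first statement. The second follows from Markov's inequality and a union bound. ∎

**Claim 7.3.** *With any prover, w.h.p. the verifier rejects before Step 5, or its estimate is at least the true cost of the opened blocks minus $o(\Lambda/k)$. With the honest prover, w.h.p. the error is $o(\Lambda/k)$ in both directions whenever Step 5 is reached.*

*Proof.* Think of all the verifier's coins as tossed in advance. The set $X$ is the preimage, under a pairwise independent permutation, of a set of size $N/k$ determined by the other coins. So $\sum_{x\in X}\varphi(\lambda_x)$ has mean $\Phi/k$ and variance at most
$$\frac2k\sum_x\varphi(\lambda_x)^2=O\Big(\frac{L^2M^2\|D\|_2^2}k\Big)=\widetilde O\Big(\frac{M^2}{kq^3}\Big).$$
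Also $\mathbb E\,D(X)=1/k$, so w.h.p. $D(X)\le L/k$. Given the opened values, the sampling estimate in Step 5 is unbiased. Its variance is $O(L^2M^2D(X)/s)=\widetilde O(M^2/(kq^3))$, since $s\ge q^3$.

As $q\ge kN^{2\alpha}$, both standard deviations are at most $N^{1-3\alpha+o(1)}/k^2$. By (6) and Chebyshev's inequality, both errors are $o(\Lambda/k)$ w.h.p. Finally, Lemma 4.1 controls the replacement of $\Phi/k$ by $\hat\Phi/k$, and $\varepsilon M/k=N^{1+o(1)}/(qk)=o(\Lambda/k)$. ∎

We will also use the following inequality. If $d=|\sqrt u-\sqrt\lambda|$, then
$$|u-\lambda|\le2\sqrt\lambda\,d+d^2\le\frac\eta8\lambda+\frac9\eta d^2.\tag{9}$$

#### 7.1.1 Completeness of Protocol 3

**The claim $\Psi$ holds.** By (8) and Claim 3.2,
$$\Pr\Big[\big(\sqrt{K_x}-\sqrt{\hat\lambda_x}\big)^2>4L\Big]\le8Me^{-4L}=o(1/N).$$
By (1), $|\sqrt{\hat\lambda_x}-\sqrt{\lambda_x}|\le1$. So w.h.p. $|\sqrt{K_x}-\sqrt{\lambda_x}|\le3\sqrt L$ for all $x$. Inequality (9) and the choice of $M$ give
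$$|K_x-\lambda_x|\le\frac\eta8\Big(\lambda_x+\frac MN\Big).$$
Thus $K/M$ is pointwise $\eta$-close to $D$, and $\sum_xK_x\le(1+\eta/4)M$. So $K$ satisfies $\Psi$, and Protocol 2 outputs its blocks.

**The cost is small.** Fix $x$ and drop the subscript. We have the identity
$$g_{\hat\lambda}^2/g_\lambda=g_{2\hat\lambda-\lambda}\cdot\exp\big(\varphi(2\hat\lambda-\lambda)-2\varphi(\hat\lambda)+\varphi(\lambda)\big).$$
By (1) and Claim 3.2, the exponent is at most $(\hat\lambda-\lambda)^2\cdot2/(1+\lambda)\le2/q$. Jensen's inequality and (8) now give
$$\mathbb E\ln\frac{\mu_x(K_x)}{g_{\lambda_x}(K_x)}\le\ln\sum_u\frac{\mu_x(u)^2}{g_{\lambda_x}(u)}=O(1/q).$$
Summing over $x$ and applying Lemma 5.1,
$$\mathbb E\sum_jc_j(K[j])\le O(N/q)+\mathrm{Ent}(\mu)-m\,\mathbb E|F|+L\,\mathbb E\sum_j\mathrm{dis}(K[j])+2Lm=\widetilde O(N^{1+\alpha}/q).$$
Here we used $m\sqrt n=\sqrt{Nm}=O(q\sqrt N)=O(N/q)$.

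The negative part of a number $c$ is at most $2^{-c}$. By Claim 7.2, the same bound therefore holds for the sum of the positive parts of the costs. The set $S$ is independent of these costs, and contains each index with probability $1/k$. By (6) and Markov's inequality, w.h.p. the opened blocks cost at most $\Lambda/(kL)$. By Claim 7.3, the verifier accepts w.h.p.

#### 7.1.2 Soundness of Protocol 3

Two distinct elements share a block with probability at most $1/m$. Hence $\mathbb E\sum_jD(I_j)^2\le\|D\|_2^2+1/m\le2/m$. So w.h.p. $\sum_jD(I_j)^2\le L/m$ and, by Claim 7.2, all the $c_j$ are cost functions. Both events are determined before Step 4. We show that they make $\Psi$ a $\Lambda$-false claim.

Suppose that $K$ satisfies $\Psi$ and $\bar c(K)\le\Lambda$. At most $\Lambda/T\le m/k$ blocks have cost at least $T$. By Cauchy–Schwarz, their total mass under $D$ is at most $\sqrt{L/k}=o(\eta)$.

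For every other block, Claim 3.2 and (7) give
$$\sum_{x\in I_j}\big(\sqrt{K_x}-\sqrt{\lambda_x}\big)^2\le\sum_{x\in I_j}\log\frac1{g_{\lambda_x}(K_x)}\le|F|+T\le3nb.$$
Applying (9) on these blocks,
$$\sum_x(\lambda_x-K_x)_+\le o(\eta M)+\frac{\eta M}8+\frac{27Nb}\eta\le\frac{\eta M}4.$$
It follows that
$$\|K-\lambda\|_1=2\sum_x(\lambda_x-K_x)_++\sum_xK_x-M\le\frac{3\eta M}4.$$
So $C$ rejects $K/M$, contradicting $\Psi$.

Thus $\Psi$ is $\Lambda$-false. By Lemma 6.2, w.h.p. the verifier rejects or the opened blocks cost at least $\Lambda/(4k)$. In the second case, Claim 7.3 shows that w.h.p. it rejects by the end of Step 5. This proves Proposition 7.1. ∎

### 7.2 Handling General Distributions

We prove Theorem 1.3 using the splitting technique of Diakonikolas and Kane [DK16]. Let $N$ be arbitrary, and let $N'\in[2N,4N)$ be a power of two. Put $q=(N')^\beta$ and $L=\log N'$.

The verifier first draws and sends $R=\lceil q^3\rceil\le N$ samples. Element $N+i$ is declared a copy of the $i$th sample. If $x$ was sampled $n_x$ times, let $D'$ divide the mass $D(x)$ equally among $x$ and its $n_x$ copies. The remaining elements of $[N']$ get mass zero. Either party can turn a sample from $D$ into a sample from $D'$.

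For $D(x)>0$, the binomial variable $n_x$ satisfies $\mathbb E[1/(1+n_x)]\le1/((R+1)D(x))$. Therefore
$$\mathbb E\|D'\|_2^2=\sum_xD(x)^2\,\mathbb E\frac1{1+n_x}\le q^{-3},$$
and w.h.p. $\|D'\|_2^2\le L/q^3$. By a Chernoff bound, w.h.p. also $n_x\le O(L)(1+ND(x))$ for all $x$.

Let $C'$ take the list of samples as an explicit input. On a vector $Q'$, it adds the mass of each copy to that of its original, obtaining a vector $Q$ over $[N]$, and runs $C$ on $Q$. The parties run Protocol 3 on $D'$ and $C'$, with accuracy $\eta'=\eta/L^2$.

We have $\|Q-D\|_1\le\|Q'-D'\|_1$, so NO instances meet the soundness hypothesis of Proposition 7.1. If $Q'$ is pointwise $\eta'$-close to $D'$, then
$$|Q(x)-D(x)|\le\eta'\Big(D(x)+\frac{1+n_x}{N'}\Big)\le\eta\Big(D(x)+\frac1N\Big).$$
So YES instances meet the completeness hypothesis. The additional samples and communication are within the stated bounds, because $q^3\le q\sqrt{N'}\le N'/q$. This proves Theorem 1.3. ∎

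### 7.3 From the Tradeoff to Tolerant Verification

To prove Theorem 1.1, take $\eta=\rho/10$. Let $C$ normalize $Q$, approximate its distance from $\mathcal P$, and accept if the result is at most $(\varepsilon_c+\varepsilon_f)/2$.

Either notion of closeness in Definition 1.2 implies $\|Q-D\|_1\le2\eta$. The normalized vector is then within total variation distance $2\eta$ of $D$. The overall error is at most $2\eta+\rho/4<\rho/2$, so the problem is $\eta$-decidable. Now apply Theorem 1.3 with $\beta=1/4$. ∎

## A Proof of Proposition 1.4

As in [KR15], a YES instance contains both a seed and the generator's output on it. We erase the seed with noise that the verifier cannot notice.

**The problem.** Let $N=4d$ be a power of two, and put $\kappa=\lfloor N^{1-\beta}/L^3\rfloor$. Let $\mathsf{Gen}$ be the generator, truncated to $d\le\kappa^2$ output bits. For $v\in\{-1,0,1,2\}^{2d}$, define
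$$D_v(2i-1)=\frac{1+v_i/4}N,\qquad D_v(2i)=\frac{1-v_i/4}N.$$
For $u\in\{0,1\}^d$, let $\mathrm{seed}(u)$ list the parities of $\kappa$ disjoint segments of $u$, each of length $\lfloor d/\kappa\rfloor$. The YES instances are the distributions $D_{(u,y)}$ with $y=\mathsf{Gen}(\mathrm{seed}(u))$. The NO instances are those at $\ell_1$-distance at least $1/32$ from every YES instance.

This problem is $0.01$-decidable. Round $2N(Q(2i-1)-Q(2i))$ to an integer $v_i$, and accept if $D_v$ is a YES instance and $\|Q-D_v\|_1\le0.02$.

**The noise is invisible.** Put $\xi=N^{-\beta}/L$. Let $u'=u+\zeta$, where the $\zeta_i$ are independent, equal each of $\pm1$ with probability $\xi/2$, and are zero otherwise. Fix binary $u,y$, and let $s=O(N^{1/2+\beta})$.

Compare $s$ samples from $D_{(u',y)}$, averaged over $\zeta$, with $s$ samples from $D_{(u,y)}$. For an independent copy $\zeta'$ and fixed weights $w_i\in[0,1]$, their $\chi^2$-divergence satisfies
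$$1+\chi^2=\mathbb E\Big(1+\frac1N\sum_iw_i\zeta_i\zeta_i'\Big)^s\le\big(1+\xi^2(\cosh(s/N)-1)\big)^d=1+o(1).$$
Let $\mathrm{val}(D)$ be the maximum acceptance probability over all provers. If $D_{(u,y)}$ is a YES instance, its honest prover shows that $\mathbb E_\zeta\,\mathrm{val}(D_{(u',y)})\ge2/3-o(1)$.

**The noise erases the seed.** Let $u$ be uniform. Given $u'$, the bits of $u$ are independent. If $u'_i\in\{0,1\}$, then $u_i\ne u_i'$ with conditional probability between $\xi/2$ and $1/2$. W.h.p. every segment contains $\Omega(N^\beta L^3)$ such positions, so its parity has bias $e^{-\Omega(L^2)}$. Thus $(u',\mathrm{seed}(u))$ is $o(1)$-close to $u'$ paired with an independent uniform seed.

**The distinguisher.** Suppose the communication is $c$. For an explicit $D$, one can w.h.p. approximate $\mathrm{val}(D)$ to within $0.05$ in time $2^{O(c)}\mathrm{poly}(N)$, as in [GH98]. Draw $2^{O(c)}$ independent choices of the verifier's coins and samples. By Hoeffding's inequality, they approximate the success probabilities of all $2^{2^{O(c)}}$ deterministic provers at once. Then optimize by backward induction on the transcript tree.

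Given a challenge $y$, draw $u'$ from its marginal distribution, approximate $\mathrm{val}(D_{(u',y)})$, and output $1$ with that probability. If $y$ is pseudorandom, the output is $1$ with probability at least $2/3-0.05-o(1)$.

If $y$ is uniform, then except with probability $2^\kappa e^{-d/8}=o(1)$ it differs from every output of $\mathsf{Gen}$ in at least $d/4$ positions. In that case $D_{(u',y)}$ is a NO instance. So the output is $1$ with probability at most $1/3+0.05+o(1)$.

The advantage exceeds $0.1$, and therefore $c=\Omega(\kappa^{1-\delta})$. ∎
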